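# A Short Analysis of Inverse Reinforcement Learning for Phased Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

In the inverse linear bandit problem, an observer estimates a reward parameter in $\mathbb R^d$ from the behavior of a low-regret demonstrator. Guha, James, Acharya, Muthukumar and Pananjady proposed an estimator for a demonstrator running Phased Elimination. Their argument leads to relative error $\mathcal O(\sqrt{d/2^L})$ after $L$ phases, and their main theorem states this as $\mathcal O(\sqrt{d/T})$ after $T$ pulls. We give a short, complete proof of the first bound for the same estimator. Its central step, a condition number estimate, reduces to one inner product. We do not prove the second bound, because it is false: $T$ grows like $4^L$, and we show that no estimator achieves $\mathcal O(\sqrt{d/T})$. The bound we prove decays as $T^{-1/4}$ up to logarithms, and this exponent is optimal.

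## 1 Introduction

**Inverse Reinforcement Learning** (IRL) seeks a reward function that explains observed behavior. A bandit demonstrator that always plays its best arm reveals little about the others. One that is still learning reveals more, since the time at which it abandons an arm indicates how poor that arm is. Guo et al. [2022] turned this observation into estimators for Multi-Armed Bandits.

Guha et al. [n.d.], which we call *the preprint*, extend the idea to Linear Stochastic Bandits. Their estimator takes $d$ arms from the last elimination, assigns them a common reward, and solves a linear system. The difficulty is to show that some $d$ eliminated arms form a well-conditioned matrix. The preprint constructs them by rotating the optimal arm. It then normalizes them, computes their pairwise angles, diagonalizes their Gram matrix, and Taylor-expands the result. This calculation treats the $d$ rotation angles as equal, which the assumptions do not guarantee.

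We keep the rotations and remove the calculation. Choose coordinates in which the optimal direction is that of the all-ones vector $\mathbf 1$, and rotate it toward each coordinate axis until the reward falls to a common value. The resulting matrix acts diagonally on $\mathbf 1^\perp$ and sends the reward parameter to a multiple of $\mathbf 1$. These two facts give invertibility and the condition number bound together, whether or not the angles agree.

The statement itself needs a correction. The preprint's Theorem 1 passes from $\sqrt{d/2^L}$ to $\sqrt{d/T}$ by identifying $2^L$ with $T$, but phase $l$ contains more than $4^l$ pulls. The later conference version [Guha et al., 2024] states the slower rate $T^{-(\omega-1)/(2\omega)}$, where $\omega$ describes the action set. There is also a known obstruction to the faster rate: on curved action sets, low regret limits the information that the demonstrator collects [Rusmevichientong and Tsitsiklis, 2010, Güçlü and Bose, 2024]. We use this mechanism to give explicit counterexamples.

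The estimator, the rotation argument and the reduction to a condition number are due to Guha et al. As we recall it, their conference version also uses a margin in the elimination analysis and rotation directions that form a regular simplex. We use both devices and claim neither. Our contribution to the upper bound is the inner-product argument of Lemma 2 and its application in Lemma 3.

**Contributions** Section 2 fixes the model and relates our hypotheses to those of the preprint. Section 3 describes the last set of eliminated arms. Section 4 gives the $\mathcal O(\sqrt{d/2^L})$ bound, and Section 5 shows that $2^L$ cannot be replaced by $T$. All proofs are in the appendices.

## 2 Preliminary

We set notation in Section 2.1, describe the bandit and the demonstrator in Sections 2.2 and 2.3, and state the inverse problem and its assumptions in Sections 2.4 and 2.5.

### 2.1 Technical Terminology

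Vector norms are Euclidean, and $e_1,\dots,e_d$ is the standard basis. We call $x$ and $y$ *$\gamma$-close* when $\|x-y\|\le\gamma$. A square matrix has extreme singular values $s_{\min}$ and $s_{\max}$, and condition number $\operatorname{cond}=s_{\max}/s_{\min}$.

### 2.2 Linear Stochastic Bandits

Let $d\ge2$ and let $\mathbb A\subset\mathbb R^d$ be finite. Pulling $A_t\in\mathbb A$ returns $\langle\theta,A_t\rangle+\eta_t$, where the $\eta_t$ are independent, centered and $\sigma$-subgaussian. An optimal arm $A^*$ has mean reward $\mu^*>0$. The *gap* of any $x\in\mathbb R^d$ is
$$\Delta(x)=\mu^*-\langle\theta,x\rangle .$$

### 2.3 Phased Elimination

We use the Kiefer–Wolfowitz theorem [Lattimore and Szepesvári, 2020, Theorem 21.1]. Every finite spanning subset of $\mathbb R^d$ carries a distribution $\pi$, supported on at most $d(d+1)/2$ points, such that
$$a^\top\Big(\sum_b\pi(b)\,bb^\top\Big)^{-1}a\le d$$
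for every $a$ in the set. By a *G-optimal design* we mean such a distribution. If the set does not span $\mathbb R^d$, we work within its span.

> **Algorithm 1** Phased Elimination
>
> **Data:** horizon $T$, confidence parameter $J\ge1$
>
> Set $\mathbb A_1=\mathbb A$. For $l=1,2,\dots$, until $T$ pulls have been made:
> 1. Set $\varepsilon_l=2^{-l}$ and take a G-optimal design $\pi_l$ on $\mathbb A_l$.
> 2. Pull each $a\in\mathbb A_l$ exactly $\lceil \pi_l(a)\,dJ/\varepsilon_l^2\rceil$ times.
> 3. Compute the least-squares estimate $\tilde\theta_l$ from these pulls.
> 4. Set $\mathbb A_{l+1}=\{a\in\mathbb A_l:\max_{b\in\mathbb A_l}\langle\tilde\theta_l,b-a\rangle\le2\varepsilon_l\}$.

Let $L$ be the phase containing the last pull, and write $\varepsilon=2^{-L}$. A completed phase $l$ has between $dJ4^l$ and $dJ4^l+d^2$ pulls. Hence, for $L\ge2$,
$$dJ4^{L-1}\le T\le\tfrac43\,dJ4^L+Ld^2. \tag{1}$$

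The preprint writes $\log(1/\delta)$ for $J$, leaving out the noise scale and the union bound over arms and phases. We include both by requiring
$$J\ge128\,\sigma^2\log\big(2|\mathbb A|T/\delta\big). \tag{2}$$
The constant gives the demonstrator accuracy $\varepsilon_l/8$, where the preprint uses $\varepsilon_l$. This margin lets us check that the arms we need are not eliminated too early, a step that the preprint omits.

### 2.4 Inverse Reinforcement Learning for Linear Stochastic Bandits

As in the preprint, the inverse learner knows $\mu^*$ and sees the designs and the active sets $\mathbb A_1,\dots,\mathbb A_L$. It does not see rewards. Its estimate $\hat\theta$ is judged by the relative error $\|\hat\theta-\theta\|/\|\theta\|$.

### 2.5 Action Set Details

The arms must approximate a boundary that each ray from the origin meets once. The following is what we need from Assumptions 1 and 2 of the preprint.

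**Assumption 1.** *There are $0<r\le R$ and a continuous function $h$ from the unit sphere to $[r,R]$ such that each boundary point $f(v)=h(v)v$ is $\gamma$-close to an arm, where $\gamma\le1/(T\|\theta\|^2)$. Every arm has norm at most $R$.*

The boundary must also have no spike in the direction $u$ of the optimal arm.

**Assumption 2.** *There are a unit vector $u$ and $H\ge0$ such that every unit vector $v$ with $\angle(u,v)\le1/d$ satisfies*
$$\Delta(f(v))\le\gamma\|\theta\|+H\,\angle(u,v)^2 .$$

The first term allows $f(u)$ to be only $\gamma$-close to $A^*$. Assumption 2 is a coordinate-free form of the preprint's Assumption 3 as it is applied there, with one point fixed at the optimum. We do not need its concavity requirement. Read literally, that assumption imposes a 2-Hölder inequality on *all* nearby pairs, which forces the reward to be locally constant. This reading is our case $H=0$.

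As in the preprint, the scales of the instance are treated as constants. We abbreviate
$$\chi=R/r,\qquad \kappa=R\|\theta\|/\mu^* .$$

## 3 Properties of Phased Elimination

Let $\mathbb E_L=\mathbb A_{L-1}\setminus\mathbb A_L$ be the last set of eliminated arms. Its members passed a test with threshold $8\varepsilon$ and failed one with threshold $4\varepsilon$, so their gaps should be near $6\varepsilon$. We need this statement and a converse. Both follow from the standard analysis of the algorithm [Lattimore and Szepesvári, 2020, Chapter 22].

**Lemma 1. *Elimination Window*** *Under (2), the following hold together with probability at least $1-\delta$.*

1. *For $2\le l\le L$, every $a\in\mathbb A_l$ has $\Delta(a)\le\frac92\varepsilon_l$.*
2. *If $L\ge3$, then*
$$\{a\in\mathbb A:|\Delta(a)-6\varepsilon|\le\varepsilon\}\ \subseteq\ \mathbb E_L\ \subseteq\ \{a\in\mathbb A:|\Delta(a)-6\varepsilon|\le3\varepsilon\}.$$

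The rest of the upper bound is deterministic.

## 4 The Inverse Estimator

Lemma 1 suggests assigning the reward $\mu^*-6\varepsilon$ to each arm of $\mathbb E_L$. This gives the estimator of the preprint, which we state with the condition number threshold of its Lemma 7.

> **Algorithm 2** The Inverse Estimator of Guha et al.
>
> **Data:** $\mathbb E_L$, $L$, $\mu^*$, a constant $K$
> 1. Find any $d\times d$ matrix $\mathbf A$ with rows in $\mathbb E_L$ and $\operatorname{cond}(\mathbf A)\le K\sqrt{d\,2^L}$.
> 2. Return $\hat\theta=(\mu^*-6\varepsilon)\,\mathbf A^{-1}\mathbf 1$.

A learner who does not know a suitable $K$ can take the best-conditioned matrix. We must show that the search succeeds, and the next lemma is the reason it does.

**Lemma 2. *Diagonal Plus Rank One*** *Let $0<\rho\le R$. Let $\mathbf X$ be a $d\times d$ matrix with rows $x_i=b_i\mathbf 1+c_ie_i$, where $c_i\ge\rho$ and $\|x_i\|\le R$. If $\mathbf X\theta=m\mathbf 1$ with $m>0$, then*
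$$s_{\min}(\mathbf X)\ge\frac{m\rho}{3R\|\theta\|}.$$

Rotating $\mathbf 1$ toward $e_i$ produces a row of exactly this form. Assumption 2 forces us to rotate through an angle of order at least $\sqrt\varepsilon$ before the gap reaches $6\varepsilon$, which bounds $c_i$ from below. We write $\beta>0$ for a guaranteed angle and collect the conditions we need:
$$L\ge3,\qquad \gamma\|\theta\|\le\varepsilon\le\frac{\mu^*}{18},\qquad H\beta^2\le\varepsilon,\qquad \frac{24\kappa\gamma\sqrt d}{r}\le\beta\le\frac1d. \tag{3}$$

**Lemma 3. *A Well-Conditioned Set of Eliminated Arms*** *Suppose Assumptions 1 and 2 and conditions (3) hold. On the event of Lemma 1, some $d\times d$ matrix $\mathbf A$ with rows in $\mathbb E_L$ satisfies*
$$\operatorname{cond}(\mathbf A)\le24\kappa\chi\sqrt d/\beta .$$

The usual perturbation bound for linear systems turns conditioning into accuracy.

**Lemma 4. *Error of the Linear System*** *Suppose $L\ge3$ and $18\varepsilon\le\mu^*$. On the event of Lemma 1, for every invertible $\mathbf A$ with rows in $\mathbb E_L$, the vector $\hat\theta=(\mu^*-6\varepsilon)\mathbf A^{-1}\mathbf 1$ satisfies*
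$$\frac{\|\hat\theta-\theta\|}{\|\theta\|}\le\frac{6\varepsilon}{\mu^*}\operatorname{cond}(\mathbf A).$$

Taking $\beta$ of order $\sqrt\varepsilon$ gives the main result.

**Theorem 1. *Accuracy of the Inverse Estimator*** *Suppose Assumptions 1 and 2 and (2) hold, and let $K\ge24\kappa\chi\sqrt{1+H}$. There is a constant $C_0$, depending only on $H,r,R,\mu^*$ and $\|\theta\|$, for which the following holds with probability at least $1-\delta$. If $2^L\ge\max\{d^2,C_0\}$, then Algorithm 2 returns an estimate, and*
$$\frac{\|\hat\theta-\theta\|}{\|\theta\|}\ \le\ \frac{6K}{\mu^*}\sqrt{\frac d{2^L}}\ \le\ \frac{6K}{\mu^*}\left(\frac{2d^3J}{T}\right)^{1/4}.$$

The first bound is the product of the estimates in Lemmas 7 and 8 of the preprint. The preprint also needs $L$ to be large, since it drops the $1/d$ branch of the minimum in its Lemma 6.

**Remark 1.** Other choices of $\beta$ cover other geometries, for large $L$ and the best-conditioned $\mathbf A$.

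- If $H=0$, then $\beta=1/d$ gives error $\mathcal O(d^2\sqrt{J/T})$.
- If the exponent $2$ in Assumption 2 and in (3) is replaced by $\omega>1$, the lemmas and their proofs are unchanged. Then $\beta=(\varepsilon/(1+H))^{1/\omega}$ gives error $\mathcal O\big(\sqrt d\,(dJ/T)^{(\omega-1)/(2\omega)}\big)$. This is the exponent stated by Guha et al. [2024], here obtained under our hypotheses.

## 5 Information-Theoretic Lower Bound

We now show that the rate $\sqrt{d/T}$ is unattainable, even with access to the rewards. A low-regret demonstrator plays near its optimal arm, where a small tilt of $\theta$ barely changes the means. One construction handles both readings of the preprint's smoothness assumption.

**Theorem 2. *Limits of Any Inverse Estimator*** *Let $d\ge2$, $\alpha\in\{0,2/d\}$, $J=128\log(8T(4T)^d)$ and $T\ge d^3J$. Let the noise be standard Gaussian, and put*
$$\xi=\frac18\Big(\alpha^2T+50\sqrt{dJT}\Big)^{-1/2}.$$
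*There are an action set and unit parameters $\theta_+,\theta_-$, both with $\mu^*=\cos\alpha$, with the following properties.*

1. *Both instances satisfy (2) with $\delta=1/4$, and Assumptions 1 and 2 with $r=1/2$, $R=1$ and $\gamma=1/T$. One can take $H=1/2$ if $\alpha=0$, and $H=0$ if $\alpha=2/d$.*
2. *Every estimator based on the actions and rewards of Algorithm 1 has error at least $\xi$, with probability at least $1/4$, on one of the two instances.*

For $\alpha=0$ the boundary is the unit sphere, one of the settings in the preprint's experiments, and
$$\xi\ge\tfrac1{57}(dJT)^{-1/4}.$$
Since $J=\mathcal O(d\log T)$, the exponent of $T$ in Theorem 1 is optimal. In particular, $\mathcal O(\sqrt{d/T})$ fails already for $d=2$, even if logarithmic factors are allowed.

For $\alpha=2/d$ and large $T$, we have $\xi\ge d/(23\sqrt T)$. Thus, even under the literal reading $H=0$, the printed bound cannot hold with a constant independent of $d$. In both cases the failure probability allowed by the preprint is $de^{-J}<1/4$.

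## References

Arda Güçlü and Subhonmesh Bose. Tangential randomization in linear bandits (TRAiL): Guaranteed inference and regret bounds. arXiv:2411.12154, 2024.

Etash Guha, Jim James, Krishna Acharya, Vidya Muthukumar, and Ashwin Pananjady. Inverse reinforcement learning for phased elimination of linear stochastic bandits. Preprint, n.d.

Etash Guha, Jim James, Krishna Acharya, Vidya Muthukumar, and Ashwin Pananjady. One shot inverse reinforcement learning for stochastic linear bandits. In *Uncertainty in Artificial Intelligence*, PMLR 244, pages 1491–1512, 2024.

Wenshuo Guo, Kumar Krishna Agrawal, Aditya Grover, Vidya Muthukumar, and Ashwin Pananjady. Learning from an exploring demonstrator: Optimal reward estimation for bandits. In *Artificial Intelligence and Statistics*, 2022. arXiv:2106.14866.

Tor Lattimore and Csaba Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.

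Paat Rusmevichientong and John N. Tsitsiklis. Linearly parameterized bandits. *Mathematics of Operations Research*, 35(2):395–411, 2010.

## A Notation Help

| Symbol | Meaning |
|---|---|
| $T$, $L$ | Number of pulls, index of the last phase |
| $\varepsilon_l$, $\varepsilon$ | $2^{-l}$, $2^{-L}$ |
| $J$ | Confidence parameter of the demonstrator |
| $\Delta(x)$ | Gap $\mu^*-\langle\theta,x\rangle$ |
| $\mathbb A_l$, $\mathbb E_L$ | Arms active in phase $l$, arms removed just before phase $L$ |
| $f(v)$, $u$ | Boundary point in direction $v$, optimal direction |
| $\gamma$, $H$ | Mesh of the action set, smoothness constant |
| $r$, $R$ | Inner and outer radii |
| $\chi$, $\kappa$ | $R/r$, $R\lVert\theta\rVert/\mu^*$ |

## B Phased Elimination Properties

### B.1 Proof of Lemma 1

*Proof.* Condition on the history before a completed phase $l$. This fixes its pulls and the matrix $V_l=\sum_tA_tA_t^\top$, where $t$ ranges over the phase. For $a\in\mathbb A_l$,
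$$\langle\tilde\theta_l-\theta,a\rangle=\sum_t\langle V_l^{-1}a,A_t\rangle\,\eta_t .$$
The squared coefficients sum to $a^\top V_l^{-1}a$, which is at most $\varepsilon_l^2/J$ by the choice of design. The sum therefore exceeds $\varepsilon_l/8$ in absolute value with probability at most $2e^{-J/(128\sigma^2)}\le\delta/(|\mathbb A|T)$. There are at most $T$ phases, so with probability at least $1-\delta$ this happens for no active arm in any completed phase.

Work on that event. While $A^*$ is active, the statistic $\max_{b\in\mathbb A_l}\langle\tilde\theta_l,b-a\rangle$ is within $\varepsilon_l/4$ of $\Delta(a)$. Hence an active arm

- survives phase $l$ if $\Delta(a)\le\frac74\varepsilon_l$, and
- is removed in phase $l$ if $\Delta(a)>\frac94\varepsilon_l$.

By induction $A^*$ is never removed, so both rules apply in every completed phase. The second rule, in phase $l-1$, gives part 1.

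For part 2, note that $\varepsilon_{L-2}=4\varepsilon$ and $\varepsilon_{L-1}=2\varepsilon$. An arm with gap in $[5\varepsilon,7\varepsilon]$ survives phases $1,\dots,L-2$ and is removed in phase $L-1$. Conversely, an arm that survives phase $L-2$ and is removed in phase $L-1$ has gap in $(\frac72\varepsilon,9\varepsilon]$. $\square$

## C Inverse Estimator Properties

### C.1 Proof of Lemma 2

*Proof.* First, $\langle\theta,\mathbf 1\rangle\ne0$. Otherwise $c_i\theta_i=m$ for all $i$, so the coordinates of $\theta$ would be positive and sum to zero.

Any $w\in\mathbb R^d$ can therefore be written as $w=z+s\theta$ with $\sum_iz_i=0$. Then $(\mathbf Xw)_i=c_iz_i+sm$, and taking the inner product with $z$ removes $s$:
$$\langle z,\mathbf Xw\rangle=\sum_ic_iz_i^2\ge\rho\|z\|^2 .$$
By Cauchy–Schwarz, $\|z\|\le\|\mathbf Xw\|/\rho$. The first row now gives
$$|s|\,m=|(\mathbf Xw)_1-\langle x_1,z\rangle|\le\|\mathbf Xw\|+R\|z\|\le2R\|\mathbf Xw\|/\rho .$$
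Since $m=\langle x_1,\theta\rangle\le R\|\theta\|$, we conclude that
$$\|w\|\le\|z\|+|s|\,\|\theta\|\le\frac{3R\|\theta\|}{m\rho}\,\|\mathbf Xw\|.\qquad\square$$

### C.2 Proof of Lemma 3

*Proof.* If $\angle(u,v)\le\beta$, then Assumption 2 and (3) give $\Delta(f(v))\le2\varepsilon<\mu^*$. So $f(v)$ has positive reward, and $f(-v)$ has negative reward. The gap on the boundary is thus at most $2\varepsilon$ within angle $\beta$ of $u$, and greater than $\mu^*>6\varepsilon$ within angle $\beta$ of $-u$.

Choose orthonormal coordinates in which $u=\mathbf 1/\sqrt d$; singular values are unaffected. The vectors
$$v_i=\frac{e_i-\mathbf 1/d}{\sqrt{1-1/d}}$$
are unit vectors orthogonal to $u$. By the intermediate value theorem, there is $t_i\in[\beta,\pi-\beta]$ such that $x_i=f(u\cos t_i+v_i\sin t_i)$ has gap exactly $6\varepsilon$. This point has the form $b_i\mathbf 1+c_ie_i$, with
$$c_i=\frac{\|x_i\|\sin t_i}{\sqrt{1-1/d}}\ge r\sin\beta\ge\frac{r\beta}2 .$$
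Let $\mathbf X$ have rows $x_i$. Lemma 2, with $\rho=r\beta/2$ and $m=\mu^*-6\varepsilon\ge\mu^*/2$, gives $s_{\min}(\mathbf X)\ge r\beta/(12\kappa)$.

Form $\mathbf A$ by replacing each $x_i$ with a $\gamma$-close arm. Each gap changes by at most $\gamma\|\theta\|\le\varepsilon$, so these arms lie in $\mathbb E_L$ by Lemma 1. The matrix changes by at most $\gamma\sqrt d\le r\beta/(24\kappa)$ in operator norm. Hence $s_{\min}(\mathbf A)\ge r\beta/(24\kappa)$, while $s_{\max}(\mathbf A)\le R\sqrt d$. $\square$

### C.3 Proof of Lemma 4

*Proof.* By Lemma 1, the entries of $\mathbf A(\hat\theta-\theta)$ are at most $3\varepsilon$ in absolute value, and those of $\mathbf A\theta$ are at least $\mu^*-9\varepsilon\ge\mu^*/2$. Therefore
$$s_{\min}(\mathbf A)\,\|\hat\theta-\theta\|\le3\varepsilon\sqrt d,\qquad s_{\max}(\mathbf A)\,\|\theta\|\ge\mu^*\sqrt d/2 .$$
Dividing proves the claim. $\square$

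### C.4 Proof of Theorem 1

*Proof.* Work on the event of Lemma 1 and take $\beta=\sqrt{\varepsilon/(1+H)}$. Then $H\beta^2\le\varepsilon$, and $\beta\le1/d$ because $2^L\ge d^2$. Assumption 1 and (1) give $\gamma\le4\varepsilon^2/(d\|\theta\|^2)$, so the remaining conditions in (3) hold once $1/\varepsilon$ is at least a constant $C_0$ as in the statement.

Lemma 3 supplies a matrix with condition number at most $K\sqrt{d/\varepsilon}$, so the search succeeds. Whichever matrix it selects, Lemma 4 bounds the relative error by $(6K/\mu^*)\sqrt{d\varepsilon}$.

Finally, $L\le2^{L-1}$ and $d\le2^L$, so (1) gives $T\le2dJ4^L$. That is, $(d\varepsilon)^2\le2d^3J/T$, which is the second inequality. $\square$

## D Proof of Theorem 2

*Proof.* We use Le Cam's two-point method with two standard facts [Lattimore and Szepesvári, 2020, Chapters 14 and 15].

- If one policy produces history laws $Q,Q'$ under parameters $\theta,\theta'$ with standard Gaussian noise, then $\mathrm{KL}(Q\|Q')=\frac12\mathrm E_Q\sum_t\langle\theta-\theta',A_t\rangle^2$.
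- Every event $F$ satisfies Pinsker's inequality, $|Q(F)-Q'(F)|\le\sqrt{\mathrm{KL}(Q\|Q')/2}$.

Put $B=25\sqrt{dJT}$ and $D=\alpha^2T+2B$, so that $\xi^2=1/(64D)$.

**The instances.** Define
$$\theta_\pm=\big(\sqrt{1-\xi^2},\,\pm\xi,\,0,\dots,0\big),\qquad S=\{x:\|x\|\le1,\ \langle\theta_+,x\rangle\le\cos\alpha,\ \langle\theta_-,x\rangle\le\cos\alpha\}.$$
The boundary of $S$ has the continuous radial function
$$h(v)=\frac{\cos\alpha}{\max\{\cos\alpha,\langle\theta_+,v\rangle,\langle\theta_-,v\rangle\}}\in[\tfrac12,1].$$
Obtain $u_\pm$ by rotating $\theta_\pm$ through the angle $\alpha/2$ away from $e_1$, in the plane of $e_1$ and $e_2$. Let $\mathbb A$ consist of $f(u_+)$, $f(u_-)$ and a maximal $1/T$-separated subset of the boundary. (A maximal separated subset of all of $S$ works equally well.) Assumption 1 holds. Comparing volumes gives $|\mathbb A|\le(3T)^d+2\le(4T)^d$, so (2) holds with $\delta=1/4$.

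If $\alpha=0$, then $f(v)=v$, $u_+=\theta_+$ and $\mu^*=1$. The gap of $v$ under $\theta_+$ is $1-\cos\angle(u_+,v)\le\frac12\angle(u_+,v)^2$, so $H=1/2$ works.

If $\alpha=2/d$, every unit vector $v$ within angle $1/d$ of $u_+$ has a nonnegative second coordinate and lies within angle $\alpha$ of $\theta_+$. The maximum defining $h(v)$ is then $\langle\theta_+,v\rangle$, so $\langle\theta_+,f(v)\rangle=\cos\alpha=\mu^*$. Thus $H=0$ works.

The same arguments apply to $\theta_-$, which proves part 1.

**Regret.** Write $\Delta_+$ for the gap under $\theta_+$. Under this parameter, on the event of Lemma 1, each pull in phase $l$ has gap at most $5\varepsilon_l$. For $l=1$ this holds because all gaps are at most $2$. Also $dJ4^{L-1}\le T$, by (1) if $L\ge2$ and by the hypothesis on $T$ if $L=1$. So, with probability at least $3/4$,
$$\sum_{t=1}^T\Delta_+(A_t)\le\sum_{l=1}^L5\cdot2^{-l}(dJ4^l+d^2)\le10\,dJ2^L+5d^2\le20\sqrt{dJT}+5d^2\le B. \tag{4}$$

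**Information.** Consider a truncated demonstrator. It follows Algorithm 1 until the next pull would take $\sum_t\Delta_+(A_t)$ above $B$. From then on it plays the zero vector and observes pure noise. Let $Q_\pm$ be the laws of its history under $\theta_\pm$.

For $x\in S$ we have $\|x-\theta_+\|^2\le2-2\langle\theta_+,x\rangle\le\alpha^2+2\Delta_+(x)$. Hence
$$\langle x,e_2\rangle^2\le2\xi^2+2\|x-\theta_+\|^2\le2\xi^2+2\alpha^2+4\Delta_+(x).$$
Since $\theta_+-\theta_-=2\xi e_2$, summing over the pulls before truncation gives
$$\mathrm{KL}(Q_+\|Q_-)\le2\xi^2\big(2\xi^2T+2\alpha^2T+4B\big)=4\xi^2(\xi^2T+D)\le8\xi^2D=\tfrac18 ,$$
where the last inequality uses $T\le D^2$.

**Testing.** Let $p_\pm$ be the probability that $\|\hat\theta-\theta_\pm\|\ge\xi$ when the original demonstrator runs under $\theta_\pm$. Any independent randomness of the estimator can be included in the history without changing the divergence. Let $F$ be the event that no truncation occurs and $\|\hat\theta-\theta_+\|<\xi$.

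The two demonstrators agree unless truncation occurs, so (4) gives $Q_+(F)\ge\frac34-p_+$. Since $\|\theta_+-\theta_-\|=2\xi$, we also have $Q_-(F)\le p_-$. Pinsker's inequality yields $\frac34-p_+-p_-\le\frac14$, and therefore $\max\{p_+,p_-\}\ge\frac14$. $\square$
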